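\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\G}{\mathbb{G}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\PAG}{\mathcal{P}}
\newcommand{\An}{\bm{An}}
\newcommand{\De}{\bm{De}}
\newcommand{\SHD}{\mathrm{SHD}}
\newcommand{\sarr}{\mathrel{\ast\!\!\rightarrow}}
\newcommand{\arrs}{\mathrel{\leftarrow\!\!\ast}}
\newcommand{\carr}{\mathrel{\circ\!\!\rightarrow}}
\newcommand{\cs}{\mathrel{{\circ}\!{-}\!{\ast}}}
\newcommand{\stc}{\mathrel{{\ast}\!{-}\!{\circ}}}
\newcommand{\tc}{\mathrel{{-}\!{\circ}}}

\title{The Price of Soundness in Test-Wise Deletion:\\ A Phase Transition on Sparse Random DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

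\begin{document}
\maketitle

\begin{abstract}
Strobl, Visweswaran and Spirtes described two ways to run FCI with values missing not at random. The sound version confirms every independence on the complete cases. The heuristic version skips this step and can make false causal claims. We ask how far each output lies from the graph that FCI would return if no values were missing, and we answer at the oracle level for the sparse random DAGs used to benchmark such algorithms. With $p$ variables and a linear number of missingness mechanisms, the sound version has a phase transition at the first zero of the solution of an explicit linear differential equation. Below this critical neighborhood size we find its exact limiting number of spurious edges per variable. Above it, the output contains a clique of linear size. The heuristic version has no such transition. Its expected structural Hamming distance, orientations included, is at most a constant times the number of mechanisms acting on a single variable, provided that each mechanism either is driven by an ancestor of the variable it masks or is placed diffusely at random. This bound has the right order and allows arbitrary latent variables. On the same random instance the heuristic can thus make $O(1)$ errors while the sound version makes $\Theta(p^2)$.
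\end{abstract}

\section{The Problem}

Test-wise deletion runs each conditional independence (CI) test on the samples in which the tested variables are recorded. Strobl, Visweswaran and Spirtes \cite{SVS} combined it with the FCI algorithm in two ways. Their main procedure, which we call \emph{sound FCI}, accepts an independence only if it also holds after list-wise deletion. Their second procedure, \emph{heuristic FCI}, uses the test-wise answer alone. They proved that the first is sound and advised against the second, although the second did slightly better overall in their simulations.

Soundness means here that the output correctly describes the population of complete cases. Selection into this population adds edges and removes arrowheads. An investigator would prefer the \emph{full-data graph}, which FCI would return if nothing were missing. The experiments in \cite{SVS} with non-random missingness measure the distance to the list-wise graph, so they do not reveal what the confirmation step costs. We therefore ask: \emph{on a typical sparse causal graph, how far is each of the two outputs from the full-data graph?}

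Three lines of work bear on this question. The first determines when test-wise deletion is harmless. Tu et al.\ \cite{Tu} showed that it can only add edges to the output of the PC algorithm, Witte et al.\ \cite{Witte} gave a necessary and sufficient condition for exact recovery, and Dai et al.\ \cite{Dai} proved correctness when each variable drives only its own missingness. These results exclude latent confounders, and they do not count the errors when recovery fails. The second line corrects the tests by reweighting or resampling \cite{Gain,Tu}, which requires a recoverable missingness model. The third studies FCI on large graphs with complete data. It assumes that the target graph is sparse \cite{Colombo12} or has local separators \cite{Chen}, and it documents that early mistakes can propagate through the algorithm \cite{Colombo14}. We know of no result that says whether sparsity survives deletion, or that limits how far the orientation rules spread the errors caused by deletion.

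In this report, we settle both points for random DAGs with expected neighborhood size $c$. Suppose that a fraction $\ell$ of the variables are latent and a fraction $\delta$ drive missingness mechanisms. Let $u$ solve
\begin{equation}\label{eq_u}
u''=\ell\,(\ell-a)\,u,\qquad u(0)=1,\quad u'(0)=-\ell,\qquad\text{where } a(x)=\frac{\delta e^x}{1-\delta+\delta e^x},
\end{equation}
and let $c^*$ be its first positive zero. For $c<c^*$, the number of spurious edges per variable returned by sound FCI converges to
\begin{equation}\label{eq_spurious}
\frac{(1-\ell)^2}{2\ell c}\int_0^c\big(u(x)^{-2}-e^{2\ell x}\big)\,dx .
\end{equation}
For $c>c^*$, the output contains a clique of linear size. Heuristic FCI, in contrast, makes a bounded expected number of errors for every $c$ when each mechanism masks a bounded number of randomly chosen variables.

Section~\ref{sec_prelim} gives the background and Section~\ref{sec_model} states the random model. We count paths in Section~\ref{sec_theory}. We then prove the result for sound FCI in Section~\ref{sec_sound} and the result for heuristic FCI in Section~\ref{sec_heur}. Section~\ref{sec_bench} compares the two on the simulation design of \cite{SVS}, and Section~\ref{sec_conc} concludes.

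\section{Preliminaries}\label{sec_prelim}

Let $\G$ be a DAG whose vertices $1,\dots,p$ are split into observables $\bm O$ and latents $\bm L$. The sets $\An(\cdot)$ and $\De(\cdot)$ of ancestors and descendants include their arguments. Paths, cycles and trees ignore edge directions unless we call them directed. A single vertex counts as a directed path. A \emph{trek} is a path without colliders. An event holds \emph{with high probability} (whp) if its probability tends to one as $p\to\infty$.

\subsection{Missingness and Ancestral Graphs}

We use the type of mechanism simulated in \cite{SVS}. Some vertices of $\G$ are \emph{drivers}. Each driver $d$ has a missingness indicator $S_d$, an extra vertex with the single parent $d$ and no children. The driver \emph{masks} a nonempty set of observables, which go unrecorded when $S_d=0$. There is no other selection bias. Let $\bm S_{\bm V}$ contain the indicators of the drivers that mask a member of $\bm V\subseteq\bm O$, and let $\bm S_l$ contain all indicators.

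A query $(i,j,\bm W)$ has three possible answers. The \emph{full-data}, \emph{test-wise} and \emph{list-wise} oracles report whether $i$ and $j$ are d-separated by
\[
\bm W,\qquad \bm W\cup\bm S_{\{i,j\}\cup\bm W},\qquad \bm W\cup\bm S_l,
\]
respectively. Under faithfulness these are the corresponding CI oracles. Conditioning on a childless vertex never blocks a path. Hence list-wise separation implies test-wise separation, which implies full-data separation; compare \cite[Lemma 1]{SVS} and \cite{Tu}.

Given a set $\bm S$ of indicators, a path between observables $i$ and $j$ is \emph{inducing} if its non-colliders are latent and its colliders lie in $\An(\{i,j\}\cup\bm S)$. The maximal ancestral graph (MAG) joins $i$ and $j$ when such a path exists. The mark at $i$ is a tail if $i\in\An(\{j\}\cup\bm S)$ and an arrowhead otherwise \cite{RS}. We write $\M$ for the MAG with $\bm S=\emptyset$ and $\M_l$ for the MAG with $\bm S=\bm S_l$. Every adjacency of $\M$ is one of $\M_l$. We use three standard facts.
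\begin{enumerate}[label=(F\arabic*)]
\item If a path between $i$ and $j$ has no non-collider in $\bm W$ and all of its colliders in $\An(\{i,j\}\cup\bm W)$, then $i$ and $j$ are d-connected given $\bm W$. This follows from the moralization criterion \cite{Lauritzen}. In particular, vertices adjacent in $\M$ have a common ancestor.
\item If $i$ and $j$ are non-adjacent in $\M$, then they are d-separated by $\text{D-SEP}(i,j)$. This is the set of other vertices joined to $i$ by a path of $\M$ within $\An(\{i,j\})$ whose interior vertices are all colliders \cite{SGS,MC}.
\item The middle vertex of an unshielded triple of $\M$ lies in no separating set of the two ends if it is a collider, and in every separating set otherwise \cite{SGS}.
\end{enumerate}

\subsection{The FCI Algorithm}

FCI \cite{SGS,Colombo12} starts from the complete graph on $\bm O$. It first tries to separate each pair by subsets of the current neighbors of either end, in order of increasing size. When it succeeds, it deletes the edge and records the separating set. It then applies rule R0 below and computes the sets $\text{Possible-D-SEP}(i)$. Such a set contains the vertices joined to $i$ by a path on which every interior vertex is a collider or forms a triangle with its two neighbors. FCI tries all subsets of these sets on the remaining edges.

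Finally, FCI resets all marks to circles, applies R0 everywhere, and applies R1--R10 in any order until none applies. We need the exact rules \cite{Zhang}. A path or cycle is \emph{uncovered} if all of its consecutive triples are unshielded. A path is \emph{potentially directed} (p.d.) if no edge has an arrowhead at its earlier end or a tail at its later end. An asterisk stands for any mark.
\begin{enumerate}[label=R\arabic*.,start=0,itemsep=0pt]
\item If $\langle\alpha,\beta,\gamma\rangle$ is unshielded and $\beta$ is not in the recorded set for $\alpha,\gamma$, orient $\alpha\sarr\beta\arrs\gamma$.
\item If $\alpha\sarr\beta\cs\gamma$ is unshielded, orient $\beta\to\gamma$.
\item If $\alpha\to\beta\sarr\gamma$ or $\alpha\sarr\beta\to\gamma$, and $\alpha\stc\gamma$, orient $\alpha\sarr\gamma$.
\item If $\alpha\sarr\beta\arrs\gamma$ and $\alpha\stc\theta\cs\gamma$ are unshielded and $\theta\stc\beta$, orient $\theta\sarr\beta$.
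\item Suppose that $\langle\theta,\dots,\alpha,\beta,\gamma\rangle$ has non-adjacent ends, that each vertex strictly between $\theta$ and $\beta$ (including $\alpha$) is a collider and a parent of $\gamma$, and that $\beta\cs\gamma$. Orient $\beta\to\gamma$ if $\beta$ is in the recorded set for $\theta,\gamma$, and $\alpha\leftrightarrow\beta\leftrightarrow\gamma$ otherwise.
\item If an uncovered cycle has only circle marks, turn them all into tails.
\item If $\alpha-\beta\cs\gamma$, turn this circle into a tail.
\item If $\alpha\tc\beta\cs\gamma$ is unshielded, turn the second circle into a tail.
\item If $\alpha\to\beta\to\gamma$ or $\alpha\tc\beta\to\gamma$, and $\alpha\carr\gamma$, orient $\alpha\to\gamma$.
\item If $\alpha\carr\gamma$ and there is an uncovered p.d.\ path $\langle\alpha,\beta,\dots,\gamma\rangle$ with $\beta,\gamma$ distinct and non-adjacent, orient $\alpha\to\gamma$.
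\item If $\alpha\carr\gamma$ and $\beta\to\gamma\leftarrow\theta$, and there are uncovered p.d.\ paths from $\alpha$ to $\beta$ and to $\theta$ whose second vertices are distinct and non-adjacent, orient $\alpha\to\gamma$.
\end{enumerate}
Given the skeleton of a MAG and any valid separating sets, these rules return its partial ancestral graph (PAG, called a CPMAG in \cite{SVS}) \cite{Zhang}.

Let $\PAG$ be the PAG of $\M$; this is the full-data graph. Sound FCI returns the PAG $\PAG_l$ of $\M_l$ \cite[Theorem 1]{SVS}. Heuristic FCI uses the test-wise oracle, and we call its output $\PAG_h$. An edge is \emph{spurious} if its ends are non-adjacent in $\M$. The structural Hamming distance (SHD) counts the pairs of vertices on which two graphs differ in adjacency or in a mark.

\section{Assumptions on the Graph and the Missingness Mechanisms}\label{sec_model}

Fix $c>0$. From now on $\G$ contains each edge $v\to w$ with $v>w$ independently with probability $c/p$. This is the random DAG of Barak and Erd\H{o}s \cite{BE}, and it is the usual benchmark for FCI \cite{Colombo12,SVS}. We call $x_v=cv/p$ the \emph{height} of $v$, so edges point downward.

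The output of sound FCI depends on which vertices are latent and which are drivers, but not on what the drivers mask. We analyze it under the following assumption.

\begin{assumption}\label{ass_types}
Independently of $\G$ and of the other vertices, each vertex is latent with probability $\ell\in(0,1)$ and is a driver with probability $\delta\in[0,1]$. The two properties of one vertex may be dependent.
\end{assumption}

The output of heuristic FCI does depend on the masks. We say that $d$ \emph{remotely masks} $v$ if $d$ masks $v$ and $d\notin\An(v)$.

\begin{assumption}\label{ass_masks}
Given $\G$ and $\bm L$, the sets masked by different vertices are independent, where a non-driver masks the empty set. For all $d$ and $v$, the conditional probability that $d$ remotely masks $v$ is at most $\mu/p$.
\end{assumption}

Thus $\mu$ bounds the expected number of remote mechanisms acting on one variable. Assumption~\ref{ass_masks} lets $\bm L$ depend on $\G$ in any way. It also lets a driver mask itself and any of its descendants. For example, an unmeasured illness may cause both a symptom and the failure to record that symptom, and this may happen for every variable.

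\section{Graph Theory}\label{sec_theory}

\subsection{Neighborhoods}

Let $B_r(v)$ be the set of vertices reachable from $v$ by a walk made of at most $r$ directed paths, each traversed in either direction. These sets are the balls of a metric. We have $B_1(v)=\An(v)\cup\De(v)$, and $B_2(v)$ contains every vertex that shares an ancestor with $v$. Each ball induces a connected subgraph of $\G$.

\begin{lemma}\label{lem_balls}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item With probability $1-O(p^{-3})$, we have $\max_v|B_1(v)|=O(\log p)$.
\item If $B_r(v)$ does not induce a tree, then it contains a cycle made of at most $2r+1$ directed paths. The expected number of cycles of $\G$ made of $t$ nontrivial directed paths is at most $(ce^c)^t$.
\item For fixed $r$ and $t$, the expected number of $r$-tuples of directed paths whose union has at most $t$ tree components is $O(p^t)$.
\end{enumerate}
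\end{lemma}
\begin{proof}
(a) Scan the vertices below $v$ in decreasing order. If $N$ descendants have been found, the next vertex is a descendant with probability at most $cN/p$. In that case the product $N(N+1)\cdots(N+t-1)$ grows by the factor $1+t/N$. Its final expectation is therefore at most $t!(1+ct/p)^p\le(te^c)^t$, and $\Pb(|\De(v)|\ge te^{c+1})\le e^{-t}$. The same holds for ancestors. Take $t=\lceil4\log p\rceil$ and a union bound.

(b) For each $w\in B_r(v)$, fix a walk from $v$ to $w$ as in the definition. For an edge $ww'$ of the ball, go from $v$ to $w$, cross the edge, and return from $w'$ to $v$. These closed walks generate the fundamental group of the ball. If the ball is not a tree, one of them remains nonempty after all backtracking is cancelled. Cancellation does not increase the number of directed pieces, and a shortest closed subwalk of the result is the required cycle. To count cycles, choose the $t$ junctions in at most $p^t$ ways. The pieces are edge-disjoint, and the expected number of directed paths between two given vertices is at most $(c/p)(1+c/p)^p\le ce^c/p$.

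(c) A directed path is determined by its vertex set. There are thus at most $2^{rn}p^n/n!$ candidate tuples whose union has $n$ vertices. Each has at least $n-t$ edges. The expectation is at most $\sum_n 2^{rn}(p^n/n!)(c/p)^{n-t}\le(p/c)^t\exp(2^rc)$.
\end{proof}

\subsection{Inducing Paths}

In this subsection and in Section~\ref{sec_sound}, the parameters $c,\ell,\delta$ are fixed. Let $\bm A$ be the set of ancestors of the drivers. We \emph{expose} the vertices in increasing order, revealing for each its children and whether it is latent or a driver. Membership of $v$ in $\bm A$ is decided when $v$ is exposed. Given the earlier steps, it has probability
\[
\pi_v=1-(1-\delta)(1-c/p)^{|\bm A\cap\{1,\dots,v-1\}|}.
\]
The differential equation method \cite{Wormald} shows that $\pi_v$ follows the function $a$ in \eqref{eq_u}.

\begin{lemma}\label{lem_A}
Under Assumption~\ref{ass_types}, $\Pb(\max_v|\pi_v-a(x_v)|>\varepsilon)\le e^{-\Omega(p)}$ for each $\varepsilon>0$.
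\end{lemma}
\begin{proof}
Put $m_v=(c/p)|\bm A\cap\{1,\dots,v\}|$ and $F(m)=1-(1-\delta)e^{-m}$. Then $\pi_v=F(m_{v-1})+O(1/p)$. The martingale $m_v-(c/p)\sum_{w\le v}\pi_w$ has increments of size at most $c/p$. By Azuma's inequality, it stays within any fixed distance of zero with probability $1-e^{-\Omega(p)}$. Since $F$ is Lipschitz, Gronwall's inequality then keeps $m_v$ uniformly close to $m(x_v)$, where $m'=F(m)$ and $m(0)=0$. The solution is $m(x)=\log(1-\delta+\delta e^x)$, and $F(m(x))=a(x)$.
\end{proof}

Call a vertex on a path \emph{passable} if it is latent and has a child on the path, or if it lies in $\bm A$ and has no child on the path. We count two kinds of paths, both as ordered sequences.
\begin{itemize}[itemsep=0pt]
\item A \emph{link} has two distinct observable ends and passable interior vertices. Every link is an inducing path given $\bm S_l$.
\item A \emph{bridge} has only passable vertices, and it may be a single vertex. Bridges are exactly the paths of the graph $\mathbb H$ that has vertex set $\bm A$ and keeps the edges $v\to w$ of $\G$ with $v$ latent.
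\end{itemize}

We now define their continuous counterparts. Take $(y_1,\dots,y_r)\in[0,x]^r$ and declare some of its ends \emph{closed}. A closed end has weight $1-\ell$. Any other coordinate $y_i$ has weight $\ell$ if it exceeds a neighboring coordinate, and weight $a(y_i)$ otherwise. Integrate the product of the weights over $[0,x]^r$. Call the result $s_r(x)$ if no end is closed, $g_r(x)$ if only $y_1$ is closed, and $h_r(x)$ if both ends are closed, with $h_1=0$. Let $s,g,h$ be the sums over $r\ge1$. We set $c^*=\infty$ if $u$ has no positive zero.

\begin{lemma}\label{lem_ode}
For $x<c^*$ the three sums are finite, and
\[
1+s(x)=-\frac{u'(x)}{\ell u(x)},\qquad h(x)=\frac{(1-\ell)^2}{\ell}\int_0^x\big(u(y)^{-2}-1\big)\,dy .
\]
For $x\ge c^*$ we have $s(x)=\infty$.
\end{lemma}
\begin{proof}
We split a sequence at its largest coordinate, as in the classical enumeration of permutations by valleys \cite{FS}. Removing this coordinate changes no other weight. It is the only coordinate, an end, or an interior coordinate. Summing over these cases gives, order by order in $r$,
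\begin{equation}\label{eq_system}
\begin{aligned}
s'&=a+2\ell s+\ell s^2,\\
g'&=(1-\ell)+(1-\ell)s+\ell g+\ell sg,\\
h'&=2(1-\ell)g+\ell g^2,
\end{aligned}
\end{equation}
with zero initial values. All coefficients are nonnegative. The partial sums are therefore subsolutions and stay below the solution of \eqref{eq_system} as long as it exists. By monotone convergence the full sums satisfy the integral form of \eqref{eq_system}, so they equal that solution.

Substituting $1+s=-u'/(\ell u)$ turns the first equation into \eqref{eq_u}. The second says that $1-\ell+\ell g$ has logarithmic derivative $\ell(1+s)=-u'/u$, so $1-\ell+\ell g=(1-\ell)/u$. The third then gives $\ell h'=(1-\ell)^2(u^{-2}-1)$. Finally, the zero of $u$ at $c^*$ is simple, so $s(x)\to\infty$ as $x\uparrow c^*$. The last claim follows because $s$ is nondecreasing.
\end{proof}

Let $S_r(x)$ count the bridges with $r$ vertices, all of height at most $x$. Let $H_r$ count the links with $r$ vertices.

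\begin{lemma}\label{lem_count}
Suppose Assumption~\ref{ass_types} holds.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For fixed $r$ and $x\le c$, we have $S_r(x)/p\to s_r(x)/c$ and $H_r/p\to h_r(c)/c$ in probability.
\item If $c<c^*$, there are $z>1$ and an event $\mathcal E$ holding whp with $\E\big[1_{\mathcal E}\sum_rz^r(S_r(c)+H_r)\big]=O(p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a sequence of $r$ distinct vertices. Their heights determine the directions of the edges between consecutive vertices. The sequence is a bridge, or a link, exactly when one event occurs at the exposure of each of its vertices. Suppose that $v$ has $b$ children in the sequence. Given the earlier steps, its event has probability $(1-\ell)(c/p)^b$ if $v$ is an end of a link. For any other $v$, the probability is $\ell(c/p)^b$ if $b\ge1$ and $\pi_v$ if $b=0$. The exponents $b$ sum to $r-1$.

(a) Condition successively from the highest vertex down and apply Lemma~\ref{lem_A}. The sequence has probability $(c/p)^{r-1}$ times the product of its weights, up to an error $o(p^{1-r})$ that is uniform over sequences. Summing gives a Riemann sum for the stated limit. The same computation applies to a pair of vertex-disjoint sequences. Intersecting pairs contribute $O(p)$ by Lemma~\ref{lem_balls}(c). The variance is thus $o(p^2)$.

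(b) Let $\mathcal E$ be the event that $\pi_v\le a(x_v)+\varepsilon$ for all $v$. On $\mathcal E$ we may replace each event $\{v\in\bm A\}$ by $\{v\in\bm A,\ \pi_v\le a(x_v)+\varepsilon\}$, whose conditional probability is at most $a(x_v)+\varepsilon$. Identify $v$ with the interval $(x_v-c/p,x_v]$. For large $p$, the expectation is then at most $(p/c)(\tilde s(c)+\tilde h(c))$, where the tilde means that $a$ is replaced by $a+2\varepsilon$ and every weight is multiplied by $z$. As in Lemma~\ref{lem_ode}, these sums are bounded by the solution of the correspondingly perturbed system \eqref{eq_system}. By continuous dependence on parameters, that solution is finite on $[0,c]$ when $\varepsilon$ and $z-1$ are small.
\end{proof}

\section{Sound Test-Wise Deletion}\label{sec_sound}

We can now describe the output of sound FCI. Above $c^*$ we follow the strategy of Spencer and Wormald \cite{SW}: once the mean component size has diverged, a few more edges create a giant component. We use the following special case of \cite[Theorem 3.1]{BJR}. Suppose that a random graph has $(\nu_m+o(1))p$ vertices of each of finitely many types $m$, and that vertices of types $m,m'$ are joined independently with probability $(\kappa_{mm'}+o(1))/p$. If the matrix $(\kappa_{mm'}\nu_{m'})$ has spectral radius greater than one, then for some $\eta>0$ there is whp a component with at least $\eta p$ vertices.

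\begin{theorem}\label{thm_sound}
Suppose Assumption~\ref{ass_types} holds.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $c<c^*$, then the number of edges of $\PAG_l$, divided by $p$, converges in probability to
\[
\frac{(1-\ell)^2}{2\ell c}\int_0^c\big(u(x)^{-2}-1\big)\,dx .
\]
The number of spurious edges, divided by $p$, converges in probability to \eqref{eq_spurious}.
\item If $c>c^*$, then for some $\eta>0$ the graph $\PAG_l$ whp contains a clique on $\eta p$ vertices with no arrowhead at any of them. Consequently $\SHD(\PAG_l,\PAG)=\Theta(p^2)$ whp.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemmas~\ref{lem_ode} and~\ref{lem_count}, $\sum_rH_r/(2p)$ converges to the first stated limit, and the links with more than $r$ vertices contribute arbitrarily little when $r$ is large. Two different paths with the same ends contain a cycle. By Lemma~\ref{lem_balls}(c), the expected number of such pairs of paths of bounded length is $O(1)$. So the number of pairs joined by a link has the stated limit after division by $p$.

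It remains to show that $\M_l$ has $o(p)$ other edges whp. Let $i,j$ be the ends of such an edge, and take an inducing path between them. It has a collider outside $\bm A$, and all such colliders lie in $\An(\{i,j\})$. Cut the path at these colliders. If a resulting segment has colliders, then the part from its first collider to its last is a bridge, and treks join the ends of this bridge to the ends of the segment. Some segment runs from $\An(i)$ to $\An(j)$.

Put $r_1=\lceil(\log\log p)^2\rceil$ and $r_2=r_1^2$. For large $p$, one of the following holds.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item A bridge with more than $r_1$ vertices joins $B_3(i)$ to $B_3(j)$.
\item We have $j\in B_{r_1+6}(i)$, and a bridge with more than $r_2$ vertices starts in $B_3(i)\cup B_3(j)$.
\item The inducing path and $\An(\{i,j\})$ lie in $B_{2r_2}(i)$. This ball is not a tree, because a collider of the path is an ancestor of one of its ends.
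\end{enumerate}
Whp every ball of radius $r$ has at most $(C\log p)^r$ vertices, for a constant $C$. By Lemma~\ref{lem_count}(b), the numbers of pairs in cases (i) and (ii) are bounded in probability by multiples of
\[
pz^{-r_1}(C\log p)^6\quad\text{and}\quad pz^{-r_2}(C\log p)^{r_1+9}.
\]
Both are $o(p)$. By Lemma~\ref{lem_balls}(b), the number in case (iii) is whp at most $(C\log p)^{O(r_2)}=p^{o(1)}$. This proves the first claim.

When $\delta=0$, we have $u(x)=e^{-\ell x}$, $c^*=\infty$ and $\M_l=\M$. So the first claim also counts the edges of $\M$, for every $c$. Subtracting gives \eqref{eq_spurious}.

(b) Fix $c^*<y_1<y_2<c$. Put $\nu_0=\ell(y_2-y_1)/(2c)$ and choose $K$ with $c^2\nu_0K>1$. We expose the vertices in three stages.

First expose the heights up to $y_1$. Since $s(y_1)=\infty$, we can choose $r$ with $\sum_{r'\le r}s_{r'}(y_1)>(K+3)c$. Let $n(v)$ count the vertices joined to $v$ by an exposed bridge with at most $r$ vertices. As in part (a), few of these bridges share both ends, so $\sum_vn(v)\ge(K+2)p$ whp. The number of pairs of paths of $\G$ with a common first vertex and at most $r$ vertices each has mean and variance $O(p)$. Hence $\sum_vn(v)^2\le bp$ whp for some constant integer $b$. It follows that
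\[
\sum_v\min(n(v),b)\ge\sum_v\big(n(v)-n(v)^2/b\big)\ge(K+1)p .
\]
Partition the exposed part of $\mathbb H$ into \emph{blocks}. A component with at most $b$ vertices is one block, and a larger component is split into sets of sizes between $b$ and $2b$. The squared block sizes sum to at least $(K+1)p$. Discard blocks until $\lfloor\nu_mp\rfloor$ of size $m$ remain, where $\nu_m$ is the original number divided by $p$ and rounded down to a multiple of $(2b)^{-3}$. Then $\sum_{m\ge1}m^2\nu_m\ge K$, and only finitely many profiles $(\nu_m)$ can occur.

Next expose the heights in $(y_1,y_2]$. Whp they include $\lceil\nu_0p\rceil$ latents, which we give type $0$. Each has a child in a given block of size $m$ with probability $(cm+o(1))/p$, independently. The bipartite graph between these latents and the blocks has squared spectral radius $c^2\nu_0\sum_{m\ge1}m^2\nu_m>1$. So whp it has a component with $\eta_0p$ nodes, where $\eta_0>0$ is a minimum over the finitely many profiles. A latent with a child in $\bm A$ lies in $\bm A$, and the edge to that child lies in $\mathbb H$. The exposed part of $\mathbb H$ thus has a component $\bm C$ with at least $\eta_0p$ vertices.

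Finally, each vertex above height $y_2$ is an observable with a child in $\bm C$ with probability at least $(1-\ell)(1-e^{-c\eta_0})$, independently. Whp there are $\eta p$ such vertices. Any two are joined by a link through $\bm C$. They lie in $\bm A$, so all of their marks in $\M_l$ are tails. The claim about the SHD follows because $\M$ has $O(p)$ edges whp.
\end{proof}

The threshold does not depend on whether the drivers are latent or observable. By the first equation of \eqref{eq_system}, it decreases in both $\ell$ and $\delta$. For $\delta=1$, equation \eqref{eq_u} has constant coefficients and can be solved directly. For $\delta>0$ and $x\ge\log(1/\delta)$, we have $s'\ge1/2+\ell s^2$. These observations give
\begin{equation}\label{eq_bounds}
\frac{\arccos\sqrt\ell}{\sqrt{\ell(1-\ell)}}\ \le\ c^*\ \le\ \log\frac1\delta+\frac{\pi}{\sqrt{2\ell}},
\end{equation}
with equality on the left when $\delta=1$. A fraction of drivers that is exponentially small in $c$ therefore suffices to create the clique.

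\section{Heuristic Test-Wise Deletion}\label{sec_heur}

The test-wise oracle need not agree with any MAG, so the usual correctness theory does not describe $\PAG_h$. We instead show that wrong answers have only a local effect. The two lemmas of this section are deterministic.

Call a pair of observables $\{i,j\}$ \emph{disturbed} if the test-wise and full-data oracles disagree on a query $(i,j,\bm W)$ such that either $\bm W=\emptyset$, or $i$ and $j$ have a common ancestor and $\bm W\subseteq\An(\{i,j\})$.

\begin{lemma}\label{lem_skel}
Heuristic FCI keeps every edge of $\M$, and every set it records is a full-data separating set. Every spurious edge of $\PAG_h$ joins a disturbed pair. If no pair is disturbed, then $\PAG_h=\PAG$.
\end{lemma}
\begin{proof}
The first sentence holds because test-wise separation implies full-data separation. Let $i,j$ be undisturbed and non-adjacent in $\M$. If they have no common ancestor, then the empty set separates them. Otherwise $\text{D-SEP}(i,j)$ separates them for both oracles, by (F2). Every collider path of $\M$ survives the first search. Each of its consecutive triples is then shielded or is oriented as a collider, by (F3). So $\text{D-SEP}(i,j)\subseteq\text{Possible-D-SEP}(i)$, and FCI deletes the edge. The last sentence follows because the rules then start from the skeleton of $\M$ with valid separating sets.
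\end{proof}

Call a vertex $v$ \emph{dirty} if $B_7(v)$ contains a member of a disturbed pair or does not induce a tree. Call it \emph{clean} otherwise. Let $\bm Z$ be the set of ancestors of dirty vertices. The next lemma says that an error can travel upward and then downward, but no farther.

\begin{lemma}\label{lem_local}
For any order of applying R1--R10, the graphs $\PAG_h$ and $\PAG$ have the same edges and the same marks at every observable outside $\De(\bm Z)$.
\end{lemma}
\begin{proof}
Both ends of a spurious edge are dirty, which proves the claim about edges. Call an arrowhead or tail \emph{true} if its edge occurs in $\M$ with that mark, and \emph{false} otherwise. No rule erases an arrowhead. So (F3) gives the following fact.
\begin{enumerate}[label=(N)]
\item An unshielded triple of non-spurious edges that is not currently a collider is not a collider in $\M$. In particular, if the first edge of an uncovered p.d.\ path points forward in $\M$, then the path is directed in $\M$ up to its end or its first spurious edge.
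\end{enumerate}
Let $v$ be clean. The tree $B_7(v)$ contains all observables within three edges of $v$ in the skeleton, together with their ancestors. No spurious edge touches it. In a tree, a collider of a path is not an ancestor of either end. Hence an edge of $\M$ whose ends have all their ancestors in $B_7(v)$ corresponds to a unique trek with latent interior. Such edges have two properties.
\begin{enumerate}[label=(T\arabic*)]
\item At a corner of a triangle, the two treks begin with the same edge of $\G$. Otherwise the tree path between the other two corners would pass through an observable. The two marks of $\M$ at that corner therefore agree.
\item If two treks begin with the same edge directed out of their common end, then their other ends are adjacent in $\M$. Indeed, both treks are directed paths, and they separate at a latent.
\end{enumerate}

\emph{Step 1: every false mark sits at a vertex of $\bm Z$.} We use induction over the run. Suppose that a rule places a mark at $v$. We may assume that $v$ is clean. By (F3), R0 places no false mark there.

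\emph{R1, R7.} The new marks are true if $\beta\to\gamma$ in $\M$. Otherwise (N) gives $\beta\to\alpha$ in $\M$. Then the arrowhead at $\beta$ required by R1, or the tail at $\alpha$ required by R7, is false. Either way $\beta\in\bm Z$. If the new arrowhead at $\gamma$ in R1 is false, then $\gamma\in\An(\beta)\subseteq\bm Z$.

\emph{R2, R8.} The new mark lies in a triangle whose other mark at $v$ is already of the same kind. By (T1), it is false only if that earlier mark is false.

\emph{R3.} By (T1), the treks from $\theta$ to $\alpha$, $\beta$ and $\gamma$ begin with the same edge. By (N), this edge points out of $\theta$. Then (T2) makes $\alpha$ and $\gamma$ adjacent. So the rule cannot apply.

\emph{R4.} We first show that $\beta$ is not in the recorded set for the undisturbed pair $\{\theta,\gamma\}$. If the pair has no common ancestor, the recorded set is empty. Otherwise the tree path between them is a trek, and it has an observable in its interior. The one nearest to $\gamma$ is adjacent to $\gamma$ in $\M$ and lies in $\An(\{\theta,\gamma\})$. It separates the pair, because any path that is active given this vertex stays within $\An(\{\theta,\gamma\})$ and so within the tree. The first search therefore records a single vertex, which must lie on the trek. But $\langle\theta,\dots,\alpha,\gamma\rangle$ gives a walk in the tree that avoids $\beta$, so $\beta$ is not on the trek.

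The rule thus places only arrowheads. The vertex $\alpha$ carries both a tail and an arrowhead in the triangle $\alpha\beta\gamma$. One of them is false by (T1), so $\alpha\in\bm Z$. If a new arrowhead at $\beta$ or $\gamma$ is false, then (T1) makes that vertex a parent of $\alpha$ in $\M$, so it lies in $\bm Z$.

\emph{R5.} By (N), some edge of the cycle points out of $v$ in $\M$. Continuing around the cycle gives a directed path, which must reach a spurious edge since $\M$ is acyclic. So $v\in\bm Z$.

\emph{R6.} Here $v=\beta$. Either the tail at $\beta$ on $\alpha-\beta$ is false, or $\beta\to\alpha$ in $\M$ and the tail at $\alpha$ is false. Both cases give $v\in\bm Z$.

\emph{R9.} Here $v=\alpha$. If the new tail is false, then (N) applied to $\langle\gamma,\alpha,\beta\rangle$ gives $\alpha\to\beta$ in $\M$. Since $\alpha\notin\An(\gamma)$, the path is directed up to a spurious edge. So $v\in\bm Z$.

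\emph{R10.} Here $v=\alpha$. By (N), one of the two paths, say the one to $\beta$, starts out of $\alpha$ in $\M$. If $\alpha\notin\bm Z$, this path is directed all the way and $\beta\notin\bm Z$. Then $\beta\to\gamma$ in $\M$, so the new tail is true.

\emph{Step 2: outside $\De(\bm Z)$, only the consequences of R0 and R1 appear.} Let $\mathcal K$ be the set of marks that R0 and R1 alone produce on the skeleton of $\M$. We show by induction that every mark placed at a vertex $v\notin\De(\bm Z)$ belongs to $\mathcal K$, and that every tail at such a vertex is placed by R1.

Such a vertex $v$ shares no ancestor with a member of $\bm Z$. So it is clean, and by Step 1 all marks at $v$ and at its neighbors are true. Its ancestors also lie outside $\De(\bm Z)$. The claim follows at once for R0. It follows for R1 because the required arrowhead sits at $v$ or at a parent of $v$ in $\M$.

Step 1 showed that R3 cannot apply, that R4 requires a neighbor of $v$ in $\bm Z$, and that R5 and R6 require $v\in\bm Z$. Rule R7 and the second form of R8 require an edge $\alpha\tc\beta$ with $\alpha\in\An(v)$. No such edge exists, since R1 places an arrowhead opposite each tail. The first form of R8 and the second form of R2 violate (T1) at $\beta$.

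For R10, Step 1 gives a directed path of $\G$ from $\alpha$ to $\gamma$ through an observable. It differs from the trek of the edge $\alpha\gamma$, which is impossible in a tree.

For R9, the path has no collider in $\M$ before its first spurious edge. Since $v$ shares no ancestor with a dirty vertex, it has no spurious edge at all. Its vertices are thus ancestors of $\alpha$ or $\gamma$, and its part from $\beta$ to $\gamma$ gives a walk in the tree that avoids $\alpha$. So the treks from $\alpha$ to $\beta$ and to $\gamma$ begin with the same edge. This edge points out of $\alpha$ because the new tail is true. Now (T2) contradicts the non-adjacency of $\beta$ and $\gamma$.

The first form of R2 remains, with $v=\gamma$ and $\alpha\to\beta$. By (T1), we have $\alpha\to\gamma$ in $\M$, so $\alpha\notin\De(\bm Z)$. The tail on $\alpha\to\beta$ was therefore placed by R1, using an arrowhead $\xi\sarr\alpha$ in $\mathcal K$. By (T1), $\xi$ and $\gamma$ are non-adjacent. So both marks of $\alpha\to\gamma$ lie in $\mathcal K$.

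\emph{Step 3: outside $\De(\bm Z)$, all marks of $\mathcal K$ appear.} We use induction on the derivation of a mark of $\mathcal K$. Marks from R0 appear because the two skeletons agree near a clean vertex. Consider a step of R1 on $\langle\alpha,\beta,\gamma\rangle$ with $\beta$ or $\gamma$ outside $\De(\bm Z)$. Since $\beta\to\gamma$ in $\M$, we have $\beta\notin\De(\bm Z)$, so the arrowhead at $\beta$ appears by induction. At termination R1 no longer applies, so the mark at $\beta$ on $\beta\gamma$ is not a circle. By Steps 1 and 2, it is a tail placed by R1, together with the arrowhead at $\gamma$.

The marks of $\PAG_h$ outside $\De(\bm Z)$ are thus exactly those of $\mathcal K$. The same three steps, with the same set $\bm Z$, apply to the run with the full-data oracle. Hence the marks of $\PAG$ outside $\De(\bm Z)$ are also those of $\mathcal K$.
\end{proof}

It remains to count the disturbed pairs.

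\begin{theorem}\label{thm_heur}
Suppose Assumption~\ref{ass_masks} holds with $\mu\le p/\log^3p$. Then
\[
\E\,\SHD(\PAG_h,\PAG)\le C\mu,
\]
where $C$ depends only on $c$. In particular, if $\mu\to0$, then heuristic FCI whp returns exactly the full-data graph.
\end{theorem}
\begin{proof}
Let $X$ be the sum of $|B_4(v)|^2$ over all $v$ such that $B_7(v)$ does not induce a tree. An edge of $\M$ that meets $\De(\bm Z)$ has both ends in $B_4(v)$ for some dirty $v$. Let $N_i$ count the disturbed pairs containing $i$. Lemmas~\ref{lem_skel} and~\ref{lem_local} give
\begin{equation}\label{eq_shd}
\SHD(\PAG_h,\PAG)\le\sum_iN_i\big(1+|B_{11}(i)|^2+X\big).
\end{equation}
Both sides vanish when no pair is disturbed.

Condition on $\G$ and $\bm L$. Put $\Delta=\max_v|B_2(v)|$ and suppose that $\Delta\mu/p\le1/4$. If the query $(i,j,\bm W)$ shows that $\{i,j\}$ is disturbed, then some path between $i$ and $j$ is active for the test-wise oracle, although $\bm W$ separates them. By (F1), this path has a collider outside $\An(\{i,j\})$. Each such collider is an ancestor of a driver that masks a member of $\{i,j\}\cup\bm W$. Since $\bm W\subseteq\An(\{i,j\})$, the masking is remote.

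Suppose first that $i$ and $j$ have a common ancestor. The first collider outside $\An(\{i,j\})$ is joined by a trek to $\An(\{i,j\})\subseteq B_3(i)$. So its driver, the masked variable and $j$ all lie in $B_6(i)$. The expected number of such $j$ is at most $|B_6(i)|^3\mu/p$.

Suppose next that they have no common ancestor, so that $\bm W=\emptyset$. List $i$, the colliders of the path, and $j$ in order. Take the last entry in $\An(i)$ and the next entry in $\An(j)$. At least one collider lies between them, and all colliders between them are outside $\An(\{i,j\})$. Pass to their drivers and erase loops. We obtain distinct drivers $d_1,\dots,d_r$ with $r\ge1$, each remotely masking $i$ or $j$, such that consecutive members of $i,d_1,\dots,d_r,j$ have a common ancestor. Given $i$, there are at most $|B_4(i)|^2\Delta^{r-1}$ candidate sequences. Each has the required masks with probability at most $(2\mu/p)^r$. Summing over $r$ gives at most $4|B_4(i)|^2\mu/p$.

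Thus $\E[N_i\mid\G,\bm L]\le5|B_6(i)|^3\mu/p$. By \eqref{eq_shd}, the conditional expectation of the SHD is at most
\[
\frac{10\mu}{p}\,(1+X)\sum_i|B_{11}(i)|^5 .
\]
Each item counted by the sum is witnessed by a connected union of boundedly many directed paths. By Lemma~\ref{lem_balls}(b), each item counted by $X$ is witnessed by such a union that also contains a cycle. Lemma~\ref{lem_balls}(c) with $t=1$ therefore shows that the last display has expectation $O(\mu)$.

By Lemma~\ref{lem_balls}(a), the event $\Delta\mu/p>1/4$ has probability $O(p^{-3})$. On this event the SHD is at most $p^2$. It is zero unless some masking is remote, which has conditional probability at most $\mu p$. So this event also contributes $O(\mu)$.
\end{proof}

\section{The Benchmark Design}\label{sec_bench}

In the simulations of \cite{SVS} with non-random missingness, each driver is latent and masks a few observables chosen at random. We define the \emph{uniform design} accordingly. Assumption~\ref{ass_types} holds, every driver is latent, and each driver independently masks a uniformly chosen set of $\min(k,|\bm O|)$ observables. We keep $c$ and $\ell$ fixed, but we allow $k$ and the expected number $q=\delta p$ of mechanisms to depend on $p$.

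\begin{corollary}\label{cor_bench}
In the uniform design with $1\le k\le(1-\ell)p/4$ and $kq=o(p^2/\log^3p)$,
\[
\E\,\SHD(\PAG_h,\PAG)=\Theta(kq/p)\qquad\text{and}\qquad\E\,\SHD(\PAG_l,\PAG)=\Omega(q).
\]
If $k$ and $\delta$ are fixed and $c>c^*$, these expectations are $\Theta(1)$ and $\Theta(p^2)$.
\end{corollary}
\begin{proof}
When $|\bm O|\ge(1-\ell)p/2$, Assumption~\ref{ass_masks} holds with $\mu=2k\delta/(\ell(1-\ell))$. The complementary event has probability $e^{-\Omega(p)}$. On it, the SHD is at most $p^2$ and vanishes unless there is a driver, so it contributes $O(\delta p^3e^{-\Omega(p)})$. Theorem~\ref{thm_heur} now gives the upper bound.

For the lower bounds, consider connected components of $\G$ of the form $j\to d\leftarrow i\to w$, where $d$ is a driver and the other three vertices are observable. Their expected number is $\Theta(p^4\cdot p^{-3}\cdot\delta)=\Theta(q)$. Each gives $\PAG_l$ a spurious edge between $i$ and $j$.

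With conditional probability $\Omega(k/p)$, the driver $d$ masks $i$ but neither $j$ nor $w$. Heuristic FCI then keeps the edge between $i$ and $j$, and it separates $j$ from $w$ by the empty set. Rule R0 orients $j\sarr i\arrs w$, which falsely claims that $i$ is not a cause of $w$. This gives the bound $\Omega(kq/p)$. The last sentence of the corollary follows from Theorem~\ref{thm_sound}(b).
\end{proof}

Theorem~\ref{thm_heur} thus has the right order. The example also shows that some restriction on remote masking is necessary: if $d$ masks exactly $i$ in every such component, then heuristic FCI makes $\Omega(q)$ false claims in expectation.

The simulations of \cite{SVS} use $c=2$, with at most $30\%$ latents and at most $10\%$ drivers. At $\ell=0.3$, the lower bound in \eqref{eq_bounds} is about $2.16$, so these proportions are subcritical. Numerical integration of \eqref{eq_u} gives $c^*\approx3.6$ at $\ell=0.3$ and $\delta=0.1$. For large graphs with these proportions, an expected neighborhood size of four is already past the transition.

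\section{Conclusion}\label{sec_conc}

We measured both forms of test-wise deletion against the full-data graph. Sound FCI pays for every missingness mechanism in the dataset, and past an explicit threshold the mechanisms combine to create a clique of linear size. Under Assumption~\ref{ass_masks}, heuristic FCI pays only for the remote mechanisms acting on one variable, because the orientation rules cannot carry its errors far. The confirmation step thus removes a bounded expected number of false claims, and it can add a quadratic number of spurious edges in exchange.

These results concern oracles and large graphs. They do not address the strength of the spurious dependencies, many of which may be too weak to detect in a finite sample. They also do not make the heuristic sound. Confirmation remains valuable when missingness is systematically driven by the effects of the masked variable, or when a single false claim is unacceptable.

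\end{document}
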